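\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition} \newtheorem{ex}[thm]{Example}

\title{Finite-time energy concentration in passive strings with non-Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
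\maketitle

\begin{abstract}
\small{\noindent
A string whose mass density increases and whose Young modulus decreases in time is passive. Schmid proved that it is well-posed under nonlinear passive boundary control if the coefficients are also $C^2$ in time. For every non-Lipschitz modulus of continuity, we construct monotone coefficients with that modulus, smooth outside one point of space-time, and a smooth initial state that sends all but an arbitrarily small part of its energy into this point. Generic initial states then have no solution that is continuous in the energy space up to that time, whatever the controller and the input. The threshold is sharp: for monotone coefficients that are Lipschitz in time, well-posedness and uniform global stability persist, provided solutions are defined by smoothing the coefficients.}
\end{abstract}

\section{Introduction}

This paper determines how much continuity in time a passive string needs in order to be well-posed. The string equation $\partial_t(\rho\,\partial_t w) = \partial_\zeta(T\,\partial_\zeta w)$ on a bounded interval $(a,b)$ has the port-Hamiltonian form
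\begin{equation} \label{eq:string}
\partial_t x = P_1 \partial_\zeta(\cH x), \quad
x = \begin{pmatrix} \rho\,\partial_t w \\ \partial_\zeta w \end{pmatrix}, \quad
P_1 = \begin{pmatrix} 0&1\\1&0 \end{pmatrix}, \quad
\cH = \begin{pmatrix} 1/\rho&0\\0&T \end{pmatrix}.
\end{equation}
The mass density $\rho$ and the Young modulus $T$ depend on $(t,\zeta)$ and lie between two positive constants. We call them \emph{monotone} if $\rho$ is non-decreasing and $T$ is non-increasing in $t$. In this case the first term on the right of the energy balance
\begin{equation} \label{eq:balance}
\frac{\d}{\d t} \int_a^b x^\top \cH x \d\zeta = \int_a^b x^\top (\partial_t \cH) x \d\zeta + 2\big[ T\,\partial_\zeta w\,\partial_t w \big]_a^b
\end{equation}
is non-positive, so energy can enter only through the boundary.
\smallskip

Schmid~\cite[Corollary~5.3 and Example~5.4]{Sc} couples such a string to a nonlinear passive controller. He proves that the closed loop is well-posed and uniformly globally stable if $t \mapsto \cH(t)$ is monotone and twice strongly continuously differentiable. His stability estimate involves no derivative of $\cH$ and is therefore uniform under smoothing of the coefficients. One might expect, then, that differentiability is a technical assumption which passivity allows one to drop. We show that it is not.
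\begin{itemize}
\item For every non-Lipschitz modulus of continuity $\omega$ and every $\eta \in (0,1)$, there are monotone coefficients with modulus $\omega$ in $(t,\zeta)$ for which a smooth initial state concentrates the fraction $1-\eta$ of its energy at one point in finite time. The coefficients are $\eta$-close to $1$ and smooth outside that point of space-time. For an open dense set of initial states, no solution is continuous in $L^2$ up to that time, under any boundary condition (Theorem~\ref{thm:main}).
\item If $\cH$ is monotone and locally Lipschitz in time, then Schmid's solutions and outputs for the smoothed coefficients converge. The limits depend continuously on the data and satisfy his stability estimate (Theorem~\ref{thm:lip}).
\end{itemize}
On the scale of moduli of continuity, the assumption of~\cite{Sc} can thus be lowered to Lipschitz continuity and no further. The positive result needs its modified solution concept: the one in~\cite{Sc} rests on classical solutions, and these can be absent for monotone coefficients that are $C^{1,\alpha}$ for every $\alpha<1$ (Proposition~\ref{prop:classical}).
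\smallskip

The closest earlier work falls into three groups.
\begin{itemize}
\item Sufficient conditions for well-posedness of linear time-varying passive systems are given in~\cite{ScWe}, \cite{JaLa}, \cite{Ku}, all for differentiable coefficients. Picard, Trostorff, Waurick and Wehowski~\cite{PTWW} treat linear evolutionary equations with Lipschitz coefficients in $L^2$-spaces of time. Theorem~\ref{thm:lip} adapts their commutator argument, which goes back to Friedrichs~\cite{Fr}. We include it to show that the counterexample is sharp.
\item Counterexamples for wave equations with non-Lipschitz coefficients begin with Colombini, De Giorgi and Spagnolo~\cite{CDS}. See~\cite{CoSp}, \cite{CiCo} and the recent account~\cite{GhGo}. They amplify the energy of high frequencies by resonance, which~\eqref{eq:balance} rules out here. Castro and Zuazua~\cite{CaZu} obtain concentrating sequences of waves in time-independent H\"older media, but there each single solution is continuous.
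\item Hurd and Sattinger~\cite{HuSa} obtain weak solutions from one-sided bounds on the time derivatives of the coefficients, and give counterexamples with discontinuous coefficients. Weak solutions exist in our example as well. What fails is continuity in the state space, which is part of the definition of well-posedness in control theory.
\end{itemize}
We know of no earlier example of finite-time concentration for a string with continuous monotone coefficients, for any modulus of continuity.
\smallskip

The construction repeats two operations. First, a short pulse is cut into many thin slices, and the slices are pulled apart. This costs little energy and gives the pulse a high carrier frequency $k$. It can be done with a Lipschitz bound on the coefficients that is independent of $k$. Second, gratings of amplitude $O(1/k)$ fold the pulse onto itself until it is as short as we like. The gratings rely on the coupled-wave description of Bragg reflection~\cite{KoSh}, and the folding resembles coherent pulse stacking in optics. We prove everything we need about them.
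\smallskip

Section~\ref{sect:prelim} fixes the solution concepts and collects energy estimates. Section~\ref{sect:nonlip} contains the construction and Section~\ref{sect:lip} the Lipschitz case. Section~\ref{sect:appl} draws conclusions for controlled strings, their outputs, and Timoshenko beams.
\smallskip

Throughout, $\R^+_0 = [0,\infty)$, all spaces are real, and $\norm{\cdot}$ denotes the $L^2$-norm in $\zeta$. We fix a function $0 \le j \in C_c^\infty((0,1))$ with integral $1$. A \emph{modulus of continuity} is a continuous, concave, non-decreasing function $\omega:\R^+_0 \to \R^+_0$ that vanishes exactly at $0$. It is \emph{Lipschitz} if $\omega(h)/h$ is bounded. Otherwise $\omega(h)/h \to \infty$ as $h \searrow 0$. For $f:\R^+_0\times\R \to \R$ we put
\[
\norm{f}_\omega := \sup_p |f(p)| + \sup_{p \ne p'} \frac{|f(p)-f(p')|}{\omega(|p-p'|)}.
\]

\section{Some preliminaries} \label{sect:prelim}

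\subsection{Closed-loop systems and solution concepts} \label{sect:setting}

The systems of~\cite[Section~5.2]{Sc} consist of an impedance-passive port-Hamiltonian system
\begin{equation} \label{eq:phs}
\partial_t x = \sum_{l=0}^N P_l\, \partial_\zeta^l (\cH x) \qquad \text{in } L^2((a,b),\R^m),
\end{equation}
with boundary input $\ul{u}$ and boundary output $y$ in a Euclidean space $U$, and of a finite-dimensional controller
\begin{equation} \label{eq:controller}
\begin{gathered}
\dot v_1 = K_c v_2, \qquad \dot v_2 = -\nabla\mathcal{P}_c(v_1) - \mathcal{R}_c(t,K_c v_2) + B_c y,\\
\ul{u} = u - B_c^\top K_c v_2 - S_c y.
\end{gathered}
\end{equation}
The boundary conditions have full rank, $K_c$ and $S_c$ are positive definite, $\mathcal{P}_c$ is a positive definite and radially unbounded potential, and $\mathcal{R}_c$ is a damping term. Both $\nabla\mathcal{P}_c$ and $\mathcal{R}_c$ are locally Lipschitz. For the string, the left end is clamped, and $\ul{u} = T\partial_\zeta w$ and $y = \partial_t w$ are evaluated at $b$. Apart from regularity, the assumption on $\cH$ is the following.

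\begin{cond} \label{cond:H}
The matrices $\cH(t,\zeta)$ are symmetric, measurable in $\zeta$ and non-increasing in $t$, and $\ul{m} \le \cH(t,\zeta) \le \ol{m}$ with constants $\ul{m},\ol{m} \in (0,\infty)$.
\end{cond}

The closed-loop state $\bx = (x,v_1,v_2)$ lies in a separable Hilbert space $X$. With $M(t) := \operatorname{diag}(\cH(t),I)$, it satisfies
\begin{equation} \label{eq:cl}
\dot{\bx} = \mathcal{A}_0 M(t)\bx + f(t,\bx), \qquad u = \mathcal{B}_0 M(t)\bx, \qquad y = \mathcal{C}_0 M(t)\bx,
\end{equation}
where $\mathcal{A}_0,\mathcal{B}_0,\mathcal{C}_0$ and $f$ do not depend on $\cH$. A \emph{generalized solution and output} for data $(\bx_0,u) \in X \times L^2_{\mathrm{loc}}(\R^+_0,U)$ is a limit, in $C(\R^+_0,X)\times L^2_{\mathrm{loc}}(\R^+_0,U)$, of classical (that is, $C^1$) solutions and their outputs, whose data lie in $X \times C_c^2(\R^+_0,U)$ and tend to $(\bx_0,u)$. We use two facts from~\cite[Corollary~5.3]{Sc} and its proof.
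\begin{itemize}
\item[(F1)] The operator $A_0 := \mathcal{A}_0|_{\ker\mathcal{B}_0}$ generates a contraction semigroup, $\mathcal{B}_0: D(\mathcal{A}_0) \to U$ is onto, and $f$ is Lipschitz on bounded sets. For some $\varsigma>0$,
\[
\scprd{\mathcal{A}_0\xi,\xi}_X \le (\mathcal{B}_0\xi)^\top \mathcal{C}_0\xi - \varsigma|\mathcal{C}_0\xi|^2 \qquad (\xi \in D(\mathcal{A}_0)).
\]
\item[(F2)] If Condition~\ref{cond:H} holds and $t \mapsto \cH(t)$ is twice strongly continuously differentiable, then all data have a unique generalized solution and output. These depend continuously on the data, and
\begin{equation} \label{eq:ugs}
\norm{\bx(t)}_X \le \sigma_1(\norm{\bx_0}_X) + \sigma_2(\norm{u}_{L^2(0,t)}) \qquad (t \ge 0).
\end{equation}
The functions $\sigma_1,\sigma_2$ are continuous and increasing, vanish at $0$, and depend on $\cH$ only through $\ul{m},\ol{m}$.
\end{itemize}

Our negative results use a much weaker concept. A \emph{continuous solution} of~\eqref{eq:string} or~\eqref{eq:phs} on a time interval $J$ is a function $x \in C(J,L^2((a,b),\R^m))$ that satisfies the equation in the sense of distributions in the interior of $J \times (a,b)$. No boundary condition is imposed. In particular, the first component of a generalized solution is a continuous solution.

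\subsection{A local energy estimate}

\begin{lm} \label{lm:cone}
Let $P_1$ be symmetric with norm at most $1$, and let $P_0$ be skew-symmetric. Let $\cH$ be smooth and symmetric on $[0,t_1)\times[a,b]$, with $0<\cH\le I$ and $\partial_t\cH \le 0$. Suppose that $x,g \in C([0,t_1),L^2)$ satisfy
\[
\partial_t x = P_1\partial_\zeta(\cH x) + P_0\cH x + g
\]
in the sense of distributions. For $[\zeta_*-r,\zeta_*+r] \subset (a,b)$ put
\[
e_r[x](t) := \Big( \int_{|\zeta-\zeta_*|<r-t} x^\top \cH x \d\zeta \Big)^{1/2}.
\]
Then $e_r[x](t) \le e_r[x](s) + \int_s^t \norm{g(t')}\d t'$ for $0 \le s \le t < \min\{t_1,r\}$.
\end{lm}

\begin{proof}
Mollifying in $\zeta$ gives $C^1$-functions that solve the equation up to an error which tends to $0$ in $L^2_{\mathrm{loc}}$, by Friedrichs' commutator lemma. It therefore suffices to consider $x \in C^1$. In that case
\[
\partial_t(x^\top\cH x) \le \partial_\zeta\big((\cH x)^\top P_1 \cH x\big) + 2(\cH x)^\top g,
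\]
and $|(\cH x)^\top P_1\cH x| \le |\cH x|^2 \le x^\top\cH x$. When we integrate over the shrinking interval, the boundary terms are thus non-positive. This gives $\frac{\d}{\d t} e_r[x]^2 \le 2e_r[x]\norm{g}$, and the claim follows.
\end{proof}

\subsection{Strings on the whole line}

A \emph{medium} is a pair of functions $(c,\psi)$ on $\R^+_0\times\R$ with $c>0$. It determines coefficients and characteristic variables $z = (z_+,z_-)$ by
\[
\rho = \e^{2\psi}/c, \qquad T = c\,\e^{2\psi}, \qquad z_\pm = (\e^{-\psi}x_1 \mp \e^{\psi}x_2)/\sqrt2 .
\]
Then $x^\top\cH x = c|z|^2$. Where the medium is $C^1$, equation~\eqref{eq:string} becomes
\begin{equation} \label{eq:z}
\begin{aligned}
\partial_t z_+ + \partial_\zeta(cz_+) &= (c\,\partial_\zeta\psi - \partial_t\psi)\,z_-,\\
\partial_t z_- - \partial_\zeta(cz_-) &= -(c\,\partial_\zeta\psi + \partial_t\psi)\,z_+ .
\end{aligned}
\end{equation}
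Monotonicity means that the \emph{defect}
\[
\Delta(c,\psi) := \partial_t c/c + 2|\partial_t\psi|
\]
is non-positive. In a smooth medium that equals $(1,0)$ outside a compact set, initial states in $C_c^\infty$ have unique smooth solutions with compact support in $\zeta$. If a term $g$ is added to the right-hand side of~\eqref{eq:z}, such solutions satisfy
\begin{equation} \label{eq:energy}
\begin{aligned}
\frac{\d}{\d t}\int_\R c|z|^2 \d\zeta
&= \int_\R \big( \partial_t c\,|z|^2 - 4c\,\partial_t\psi\, z_+z_- + 2c\,z^\top g \big)\d\zeta\\
&\le \int_\R c\,\big(\Delta(c,\psi)|z|^2 + 2z^\top g\big)\d\zeta .
\end{aligned}
\end{equation}

A small positive defect can be removed by slowing down time. For $\eps \in (0,1/4]$, choose a smooth non-increasing function $\kappa:\R^+_0 \to [\e^{-3\eps},1]$ with $|\kappa'|\le\eps$ that equals $\e^{-\eps t}$ on $[0,2]$ and is constant on $[3,\infty)$. Put $\Theta(t) := \int_0^t\kappa$.

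\begin{lm} \label{lm:time}
Let $(c,\psi)$ be a continuous medium that equals $(1,0)$ for $t\ge1$. Suppose that it is $C^1$ with defect at most $\eps$ outside a closed set that meets each line $\zeta=\mathrm{const}$ in at most one point. Then the medium
\[
\tilde c(t,\zeta) := \kappa(t)\,c(\Theta(t),\zeta), \qquad \tilde\psi(t,\zeta) := \psi(\Theta(t),\zeta)
\]
has monotone coefficients. Its solutions are the functions $z(\Theta(t),\zeta)$, where $z$ is a solution for $(c,\psi)$.
\end{lm}

\begin{proof}
The second assertion is the chain rule. Outside the exceptional set, the new defect at $(t,\zeta)$ is
\[
\kappa'(t)/\kappa(t) + \kappa(t)\,\Delta(c,\psi)(\Theta(t),\zeta).
\]
For $t\le2$ this is at most $-\eps+\eps=0$. For $t \ge 2$ the second term vanishes, because $\Theta(2) \ge 2\e^{-1/2}>1$. By continuity, the exceptional points do not affect monotonicity.
\end{proof}

\section{Strings with non-Lipschitz coefficients} \label{sect:nonlip}

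In this section $\omega$ is a fixed non-Lipschitz modulus of continuity. We use this assumption only through the following observation. If $|f|\le\alpha$ and $f$ has Lipschitz constant $K$, then $|f(p)-f(p')| \le \min\{K|p-p'|,2\alpha\}$. Hence, by concavity of $\omega$,
\begin{equation} \label{eq:small}
\norm{f}_\omega \le \alpha + \frac{2\alpha}{\omega(2\alpha/K)} \longrightarrow 0 \qquad (\alpha \searrow 0,\ K \text{ fixed}).
\end{equation}
We call a medium \emph{$\eps$-weak in} an open rectangle $\Omega$ if
\[
c-1,\ \psi \in C_c^\infty(\Omega), \qquad \norm{c-1}_\omega \le \eps, \qquad \norm{\psi}_\omega \le \eps, \qquad \Delta(c,\psi) \le \eps .
\]

\subsection{Cutting and folding a pulse}

The first lemma stretches a short pulse and imprints a periodic pattern on it. The admissible length of the pulse does not depend on the frequency of the pattern.

\begin{lm} \label{lm:cut}
Let $\tau,\eps \in (0,1/4]$. Let $\Pi$ be a smooth, even, $2\pi$-periodic function with $0<\Pi\le1$ and mean value $1/\Lambda$. Then there are $\delta \in (0,\tau/(30\Lambda)]$ and media $(c_k,0)$, $k \in \N$, which are $\eps$-weak in $(0,\tau)^2$ and have the following property. For every $q \in C_c^\infty((-\delta,\delta))$, the corresponding solutions $z^k$ of~\eqref{eq:z} with initial state $(q,0)$ satisfy
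\[
\norm{ z^k(\tau,\tau+\cdot) - \big(q(\cdot/\Lambda)\,\Pi(k\,\cdot),\,0\big) } \longrightarrow 0 \qquad (k\to\infty).
\]
\end{lm}

\begin{proof}
We first define the media. Let $\ell := 2\Lambda\delta \le \tau/15$, with $\delta$ to be fixed below. Choose an even function $\beta \in C_c^\infty((-2\ell,2\ell),[0,1])$ with $\beta=1$ on $[-\ell,\ell]$, and put
\[
g_k(r) := \int_0^r \big( 1-\beta(r') + \beta(r')\Pi(kr') \big)\d r', \qquad h_k := g_k^{-1}-\mathrm{id}.
\]
The function $g_k$ is an odd diffeomorphism of $\R$ with $\min\Pi \le g_k' \le 1$ and $|r-g_k(r)| \le 2\ell$. Therefore
\begin{equation} \label{eq:h}
|h_k| \le 2\ell, \qquad 0 \le h_k' \le 1/\min\Pi .
\end{equation}
Next, choose two cut-off functions depending only on $\tau$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,2\tau/5]$ and $\chi=1$ on $[3\tau/5,\infty)$. Let $\lambda \in C_c^\infty((0,\tau),[0,1])$ equal $1$ on $[\tau/5,4\tau/5]$. The equation
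\begin{equation} \label{eq:phi}
t-\zeta = \varphi + \chi(\zeta)h_k(\varphi)
\end{equation}
defines a smooth function $\varphi=\varphi(t,\zeta)$, and
\[
\partial_t\varphi = \frac{1}{1+\chi h_k'(\varphi)} \in (0,1], \qquad \partial_\zeta\varphi = -\big(1+\chi' h_k(\varphi)\big)\partial_t\varphi .
\]
We set
\[
1/c_k := 1 + \lambda(t)\chi'(\zeta)h_k(\varphi(t,\zeta)).
\]

Secondly, we fix $\delta$. By~\eqref{eq:h} there is a constant $K$, depending only on $\tau$ and $\Pi$, with
\[
|1/c_k-1| \le K\ell, \qquad |\nabla(1/c_k)| \le K, \qquad
\partial_t(1/c_k) = \lambda'\chi' h_k + \lambda\chi' h_k'\,\partial_t\varphi \ge -K\ell .
\]
The last inequality holds because the second summand is non-negative. The defect equals $-c_k\,\partial_t(1/c_k)$. So by~\eqref{eq:small}, one sufficiently small $\delta$ makes all the media $(c_k,0)$ $\eps$-weak in $(0,\tau)^2$.

Thirdly, we solve~\eqref{eq:z}. Put $z_+ := -q(-\varphi)\,\partial_\zeta\varphi$ and $z_- := 0$. Wherever $q(-\varphi)\ne0$, we have $|t-\zeta| \le \delta+2\ell \le \tau/5$ by~\eqref{eq:phi}, and hence $\lambda\chi'=\chi'$. It follows that $c_kz_+ = q(-\varphi)\,\partial_t\varphi$ everywhere, and therefore $\partial_tz_+ + \partial_\zeta(c_kz_+)=0$. For $|r| \le \tau/5$, equation~\eqref{eq:phi} gives $\varphi(0,r)=-r$ and $\varphi(\tau,\tau+r)=-g_k(r)$. Thus
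\[
z_+(0,r) = q(r), \qquad z_+(\tau,\tau+r) = q(g_k(r))\,g_k'(r) \qquad (r \in \R).
\]
On $[-\ell,\ell]$ we have $g_k'(r)=\Pi(kr)$ and $g_k(r)=r/\Lambda+O(1/k)$ uniformly. Since $\ell/\Lambda=2\delta$, the function $q\circ g_k$ vanishes outside $[-\ell,\ell]$ for large $k$. The assertion follows.
\end{proof}

In a suitable grating, the envelope $Z=(Z_+,Z_-)$ of a rapidly oscillating wave will obey
\begin{equation} \label{eq:Z}
(\partial_t+\partial_\zeta)Z_+ = \gamma Z_-, \qquad (\partial_t-\partial_\zeta)Z_- = -\gamma Z_+ .
\end{equation}
The propagators of this system are unitary on $L^2(\R,\R^2)$. If there is no restriction on the size of $\gamma$, the envelope can be compressed arbitrarily in a fixed time.

\begin{lm} \label{lm:fold}
Let $\tau,\mu,\delta'>0$ and $V \in C_c^\infty((-\tau/2,\tau/2))$. Then there are $\gamma \in C_c^\infty((0,\tau)\times(-\tau,\tau))$, $\zeta_0 \in [0,\tau]$ and $W \in L^2(\R)$, supported in $[\zeta_0-\delta',\zeta_0+\delta']$, such that the solution of~\eqref{eq:Z} with $Z(0)=(V,0)$ satisfies $\norm{Z(\tau)-(W,0)} \le \mu$.
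\end{lm}

\begin{proof}
Write $\mathbb{J} := \left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We first allow two operations: free motion ($\gamma=0$), and instantaneous rotations $Z \mapsto \e^{\vartheta(\zeta)\mathbb{J}}Z$, where $\vartheta$ is bounded, measurable and supported in $[-\tau/2,\tau/2]$.

Consider a state $(Z_+,0)$ supported in $[-l,l]$, with $l \le \tau/2$. Rotate by $\pi/2$ on $[0,l]$, so that the right half of the pulse moves to the left. After free motion for the time $l/2$, both components are supported in $[-l/2,l/2]$. A second rotation turns $Z(\zeta)$ into $(|Z(\zeta)|,0)$. This halves the support. Starting from $l=\tau/2$, finitely many such steps give a state supported in $[-\delta',\delta']$, in a total time less than $\tau/2$. Free motion until time $\tau$ then gives a state $(W,0)$ of the required form.

It remains to approximate the rotations. By dominated convergence, each is a strong limit of rotations with $\vartheta \in C_c^\infty((-\tau,\tau))$. For such $\vartheta$, let $\gamma(t,\zeta) := \nu^{-1}j(t/\nu)\vartheta(\zeta)$. If $Z_0 \in C_c^\infty$, then $\exp(\mathbb{J}\int_0^t\gamma)Z_0$ solves~\eqref{eq:Z} up to an error that is bounded in $L^2$, uniformly in $t$ and $\nu$. So the propagator over $[0,\nu]$ maps $Z_0$ to $\e^{\vartheta\mathbb{J}}Z_0+O(\nu)$. Being unitary, it converges strongly to $\e^{\vartheta\mathbb{J}}$ as $\nu\searrow0$.

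Now replace each rotation by such a propagator, and shorten the final free motion by the time used. Finite products of strongly convergent unitary operators converge strongly, so the error at time $\tau$ can be made smaller than $\mu$.
\end{proof}

The next lemma realizes every $\gamma$, however large, by an arbitrarily weak medium.

\begin{lm} \label{lm:grating}
Let $Q(\theta)=\sum_{n=1}^d p_n\cos(n\theta)$, let $\Omega=(0,\tau)\times(-\tau,\tau)$ and $\gamma \in C_c^\infty(\Omega)$. Let $Z$ solve~\eqref{eq:Z} with $Z(0)=(V,0)$, where $V \in C_c^\infty(\R)$. Put
\[
\psi_k(t,\zeta) := \frac{\gamma(t,\zeta)}{k}\sum_{n=1}^d \frac{\sin(2nk\zeta)}{n}.
\]
Then the following statements hold as $k\to\infty$.
\begin{itemize}
\item[(i)] For every $\eps>0$, the medium $(1,\psi_k)$ is eventually $\eps$-weak in $\Omega$. Its propagators change $L^2$-norms by a factor $1+O(1/k)$.
\item[(ii)] The solution of~\eqref{eq:z} with initial state $(VQ(k\,\cdot),0)$ equals
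\[
\big( Z_+(t,\zeta)\,Q(k(t-\zeta)),\ Z_-(t,\zeta)\,Q(k(t+\zeta)) \big) + O(1/k)
\]
in $L^2(\R,\R^2)$, uniformly for $t \in [0,\tau]$.
\end{itemize}
\end{lm}

\begin{proof}
Let $D(\theta) := 2\sum_{n=1}^d\cos(2n\theta)$. Uniformly in $(t,\zeta)$, we have
\begin{equation} \label{eq:psi}
\psi_k = O(1/k), \qquad \partial_t\psi_k = O(1/k), \qquad \partial_\zeta\psi_k = \gamma D(k\zeta)+O(1/k).
\end{equation}
So (i) follows from~\eqref{eq:small} and the identity in~\eqref{eq:energy}.

For (ii), note that the mean of $D(\theta)Q(\alpha+2\theta)$ over $\theta$ is $Q(\alpha)$. Hence there is a trigonometric polynomial $G$ with
\[
\partial_\theta G(\alpha,\theta) = D(\theta)Q(\alpha+2\theta)-Q(\alpha).
\]
With $\alpha_\pm := k(t\mp\zeta)$, define
\begin{align*}
\hat z_+ &:= Z_+Q(\alpha_+) + k^{-1}\gamma Z_-\,G(\alpha_+,k\zeta),\\
\hat z_- &:= Z_-Q(\alpha_-) - k^{-1}\gamma Z_+\,G(\alpha_-,-k\zeta).
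\end{align*}
We have $(\partial_t\pm\partial_\zeta)\alpha_\pm=0$ and $\alpha_\pm\pm2k\zeta=\alpha_\mp$, and $D$ is even. Therefore~\eqref{eq:Z} gives
\[
(\partial_t\pm\partial_\zeta)\hat z_\pm = \pm\gamma D(k\zeta)\,Z_\mp Q(\alpha_\mp) + O(1/k).
\]
By~\eqref{eq:psi}, the function $\hat z$ thus solves~\eqref{eq:z} up to an error that is uniformly $O(1/k)$ and supported in a fixed compact set. It has the prescribed initial state. Applying~\eqref{eq:energy} to the difference between $\hat z$ and the exact solution proves (ii).
\end{proof}

We now combine the three lemmas. The order of the quantifiers is essential: $\delta$ is chosen before $q$ and $\delta'$.

\begin{lm} \label{lm:step}
For every $\eps \in (0,1/4]$ there is $\delta=\delta(\eps) \in (0,\eps]$ with the following property. Let $q \in C_c^\infty((-\delta,\delta))$ with $\norm{q}=1$, and let $\delta'>0$. Then there are a medium that is $\eps$-weak in $(0,2\eps)^2$, a point $\zeta' \in [0,2\eps]$ and a function $\tilde q \in C_c^\infty((-\delta',\delta'))$ with $\norm{\tilde q}=1$, such that the solution of~\eqref{eq:z} with $z(0)=(q,0)$ satisfies
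\[
\norm{z(2\eps) - (\tilde q(\cdot-\zeta'),0)} \le \eps .
\]
\end{lm}

\begin{proof}
Put $\tau:=\eps$, $\mu:=\eps/8$ and $\Lambda:=\mu^{-2}$. Let $\Pi$ be a Fej\'er mean of the $2\pi$-periodic indicator function of $[-\pi/\Lambda,\pi/\Lambda]$. Then $\Pi$ is an even trigonometric polynomial with $0<\Pi\le1$ and mean value $1/\Lambda$. Fej\'er means converge in $L^2$, so we can choose the degree so large that
\[
m_\Pi := \frac{\Lambda}{2\pi}\int_0^{2\pi}\Pi^2 \in [1-\mu,1].
\]
Take $\delta$ and $c_k$ from Lemma~\ref{lm:cut}. They depend only on $\eps$ and $\omega$.

Given $q$ and $\delta'$, put $V := q(\cdot/\Lambda)$ and $Q := \Pi-1/\Lambda$. Then
\[
|Q| \le 1, \qquad \norm{V/\Lambda}=\mu, \qquad \norm{V\,\Pi(k\,\cdot)}^2 \longrightarrow m_\Pi \quad (k \to \infty).
\]
Take $\gamma,\zeta_0,W$ from Lemma~\ref{lm:fold} and $\psi_k$ from Lemma~\ref{lm:grating}. Consider the medium
\[
c := c_k, \qquad \psi(t,\zeta) := \psi_k(t-\tau,\zeta-\tau).
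\]
The functions $c-1$ and $\psi$ are supported in disjoint time intervals. So for large $k$ this medium is $\eps$-weak in $(0,2\tau)^2$.

By Lemma~\ref{lm:cut}, as $k \to \infty$,
\[
z(\tau,\tau+\cdot) = (VQ(k\,\cdot),0) + (V/\Lambda,0) + o(1).
\]
We apply Lemma~\ref{lm:grating}(ii) and Lemma~\ref{lm:fold} to the first term, and Lemma~\ref{lm:grating}(i) to the others. This yields
\[
\norm{z(2\tau,\tau+\cdot) - \big(W\,Q(k(\tau-\cdot)),0\big)} \le 2\mu+o(1).
\]
Lemma~\ref{lm:grating}(i) also gives $\norm{z(2\tau)}^2 \to m_\Pi$.

Put $\zeta' := \tau+\zeta_0$ and fix a large $k$. By density, there is $\hat q \in C_c^\infty((-\delta',\delta'))$ with
\[
\norm{z(2\tau)-(\hat q(\cdot-\zeta'),0)} \le 3\mu, \qquad \big|\norm{z(2\tau)}-1\big| \le 2\mu .
\]
Then $|\norm{\hat q}-1| \le 5\mu$, and $\tilde q := \hat q/\norm{\hat q}$ gives an error of at most $8\mu=\eps$.
\end{proof}

\subsection{Ill-posedness: concentration of energy}

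\begin{thm} \label{thm:main}
Let $\omega$ be a non-Lipschitz modulus of continuity, $\eta \in (0,1)$ and $\zeta_* \in (a,b)$. Then there exist a time $t_* \in (0,\eta)$ with $[\zeta_*-t_*,\zeta_*+t_*] \subset (a,b)$, coefficients $\rho,T$ on $\R^+_0\times\R$, and $x_0 \in C_c^\infty((a,b),\R^2)$ with $\norm{x_0}=1$, such that the following statements hold.
\begin{itemize}
\item[(i)] The coefficients are monotone, equal to $1$ at $t=0$, and $C^\infty$ outside the point $(t_*,\zeta_*)$. Moreover, $\norm{\rho-1}_\omega \le \eta$ and $\norm{T-1}_\omega \le \eta$.
\item[(ii)] Equation~\eqref{eq:string} has continuous solutions on $[0,t_*)$ with initial state $x_0$, and each of them satisfies
\begin{equation} \label{eq:conc}
\int_{|\zeta-\zeta_*|<t_*-t} (x^\top\cH x)(t,\zeta)\d\zeta \ge 1-\eta \qquad (0 \le t<t_*).
\end{equation}
\item[(iii)] The initial states that have a continuous solution on $[0,t_*]$ form a linear subspace at distance at least $\sqrt{1-\eta}$ from $x_0$. In particular, an open dense set of initial states has no such solution.
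\end{itemize}
\end{thm}

\begin{proof}
Let $\eps \in (0,1/4]$ be so small that $7\eps \le \eta$ and $[\zeta_*-6\eps,\zeta_*+6\eps] \subset (a,b)$. One more smallness condition, depending only on $\omega$ and $\eta$, is imposed in the second step.
\smallskip

In the first step we iterate Lemma~\ref{lm:step}. For $n \ge 1$ put
\[
\eps_n := 2^{-n}\eps, \qquad \delta_n := \delta(\eps_n), \qquad s_1:=0, \qquad s_{n+1} := s_n+2\eps_n,
\]
so that $s_n \nearrow s_* := 2\eps$. Start with any $\zeta_1 \in \R$ and any $q_1 \in C_c^\infty((-\delta_1,\delta_1))$ of norm $1$. Given $q_n$ and $\zeta_n$, apply the lemma with $\eps_n$, $q_n$ and $\delta'=\delta_{n+1}$. Put $q_{n+1} := \tilde q$ and $\zeta_{n+1} := \zeta_n+\zeta'$. Let $(c^n,\psi^n)$ be the resulting medium, translated by $(s_n,\zeta_n)$.

The points $\zeta_n$ converge to a point of $[\zeta_1,\zeta_1+2\eps]$. After translating the whole construction, we may assume that this point is $\zeta_*$. Define
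\[
c := 1+\sum_{n\ge1}(c^n-1), \qquad \psi := \sum_{n\ge1}\psi^n .
\]
Then $\norm{c-1}_\omega \le \eps$ and $\norm{\psi}_\omega \le \eps$. The supports of the summands lie in disjoint time intervals and shrink to $(s_*,\zeta_*)$. Outside this point, the medium is therefore smooth with defect at most $\eps$. It equals $(1,0)$ at the times $s_n$ and for $t \ge s_*$.

Let $z$ be the smooth solution on $[0,s_*)\times\R$ with $z(0)=(q_1(\cdot-\zeta_1),0)$. By~\eqref{eq:energy}, for $n' \le n$ the propagator from $s_{n'}$ to $s_n$ has norm at most $\e^{\eps s_*/2} \le 2$. Summing the propagated errors of the individual steps gives
\begin{equation} \label{eq:track}
\norm{z(s_n)-(q_n(\cdot-\zeta_n),0)} \le 2\sum_{n'<n}\eps_{n'} \le 2\eps \qquad (n \ge 1).
\end{equation}

In the second step we prove (i). Apply Lemma~\ref{lm:time} to $(c,\psi)$. Let $\rho,T$ be the resulting monotone coefficients, and let $x$ be the solution of~\eqref{eq:string} that corresponds to $z(\Theta(t),\zeta)$. Put
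\[
x_0 := x(0), \qquad t_n := \Theta^{-1}(s_n), \qquad t_* := \Theta^{-1}(s_*) \le 2\eps\,\e^{3\eps} \le 5\eps .
\]
The state $x_0$ has norm $1$ and is supported within distance $3\eps$ of $\zeta_*$. The map $\Theta$ is $1$-Lipschitz, and $\norm{\kappa-1}_\omega \le 3\eps(1+1/\omega(1))$. The coefficients are fixed smooth functions of $\kappa$, $c(\Theta,\cdot)$ and $\psi(\Theta,\cdot)$. Hence $\norm{\rho-1}_\omega$ and $\norm{T-1}_\omega$ are at most $C\eps$, where $C$ depends only on $\omega$. Requiring $C\eps\le\eta$ gives (i).
\smallskip

In the third step we prove (ii). By (i) we have $\cH \le I$, so Lemma~\ref{lm:cone} applies on $[0,t_*)$. Let $t<t_*<r<6\eps$. For large $n$ we have $t_n>t$ and $|\zeta_n-\zeta_*|+\delta_n<r-t_n$. The lemma and~\eqref{eq:track} then give
\[
e_r[x](t)^2 \ge e_r[x](t_n)^2 \ge \kappa(t_n)\int_{|\zeta-\zeta_n|<\delta_n}|z(s_n,\zeta)|^2\d\zeta \ge \e^{-3\eps}(1-2\eps)^2 \ge 1-7\eps .
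\]
Letting $r \searrow t_*$ proves~\eqref{eq:conc} for $x$. Every other continuous solution with initial state $x_0$ agrees with $x$ on the cone $|\zeta-\zeta_*|<t_*-t$, by Lemma~\ref{lm:cone} applied to the difference.
\smallskip

In the last step we prove (iii). The set in question is a subspace because the equation is linear. Let $\hat x$ be a continuous solution on $[0,t_*]$. Since $\hat x(t) \to \hat x(t_*)$ in $L^2$, we have $e_{t_*}[\hat x](t) \to 0$ as $t \nearrow t_*$. Therefore
\[
\sqrt{1-\eta} \le e_{t_*}[x](t) \le e_{t_*}[x-\hat x](t)+e_{t_*}[\hat x](t) \le \norm{x_0-\hat x(0)}+o(1).
\]
This is the distance estimate. The closure of the subspace is thus proper, and its complement is open and dense.
\end{proof}

\section{Systems with Lipschitz coefficients} \label{sect:lip}

\subsection{Classical solutions}

Generalized solutions in the sense of Section~\ref{sect:setting} cease to be available well above the Lipschitz class. That a continuous time-dependent perturbation can destroy classical solvability is known from Phillips~\cite{Ph}. The following example shows that for a monotone string this can happen to all non-zero initial states at once.

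\begin{prop} \label{prop:classical}
There are monotone coefficients $\rho,T$, of class $C^{1,\alpha}$ for every $\alpha<1$, such that every solution $x \in C^1([0,t_1],L^2)$ of~\eqref{eq:string} with $t_1>0$ has $x(0)=0$. In particular, \eqref{eq:cl} then has no generalized solution with a non-zero initial state of the string.
\end{prop}

\begin{proof}
Let $F(r) := \mu\sum_{n\ge0}4^{-n}\sin(2^nr)$ with $\mu>0$. The derivative $F'$ is a Weierstrass function. It is H\"older continuous of every order less than $1$ and nowhere differentiable~\cite{Ha}, so it belongs to $H^1$ on no interval. Put
\[
c:=1, \qquad \psi(t,\zeta) := \lambda(t)\big(F(t-\zeta)+F(t+\zeta)\big),
\]
where $\lambda$ is smooth, $\lambda=1$ on $[0,1/2]$ and $\lambda=0$ on $[1,\infty)$. For small $\mu$ the defect is at most $1/4$, and Lemma~\ref{lm:time} gives monotone coefficients of the stated regularity. Since the time change is smooth, it suffices to prove the claim for $(c,\psi)$ and $t_1\le1/2$.

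For a $C^1$-solution we have $\partial_\zeta(\cH x)=P_1\partial_tx \in C([0,t_1],L^2)$. Hence $z \in H^1((0,t_1)\times(a,b))$. In the coordinates $r=t-\zeta$ and $s=t+\zeta$, the system~\eqref{eq:z} reads
\[
\partial_s z_+ = -F'(r)z_-, \qquad \partial_r z_- = -F'(s)z_+ .
\]
Let $J_1\times J_2$ be a coordinate rectangle in the domain, and let $\phi \in C_c^\infty(J_2)$. Then
\[
\int z_+(r,s)\phi'(s)\d s = F'(r)\int z_-(r,s)\phi(s)\d s .
\]
Both integrals belong to $H^1(J_1)$. If the right one were non-zero at some point, then $F'$ would be in $H^1$ near that point. So it vanishes for every $\phi$, which means that $z_-=0$. The second equation gives $z_+=0$ in the same way.
\end{proof}

\subsection{Well-posedness: smoothing the coefficients}

We therefore approximate the coefficients. If $\cH$ satisfies Condition~\ref{cond:H} and is continuous in time with values in $L^\infty$, then
\[
\cH_n(t) := \int_0^1 j(s)\,\cH(t+s/n)\d s
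\]
is smooth in time and satisfies Condition~\ref{cond:H} with the same bounds. So (F2) applies to $\cH_n$.

\begin{thm} \label{thm:lip}
Consider a closed-loop system~\eqref{eq:cl} as in Section~\ref{sect:setting}, of any order $N$. Suppose that $\cH$ satisfies Condition~\ref{cond:H} and that $t \mapsto \cH(t) \in L^\infty((a,b),\R^{m\times m})$ is locally Lipschitz. Then for all data $(\bx_0,u) \in X \times L^2_{\mathrm{loc}}(\R^+_0,U)$, the generalized solutions and outputs $(\bx_n,y_n)$ for $\cH_n$ converge in $C(\R^+_0,X)\times L^2_{\mathrm{loc}}(\R^+_0,U)$.

The limit $(\bx,y)$ is independent of $j$, depends continuously on the data and satisfies~\eqref{eq:ugs}. The first component of $\bx$ is a continuous solution of~\eqref{eq:phs}. Under the assumptions of \emph{(F2)}, the limit is the generalized solution and output for $\cH$.
\end{thm}

\begin{proof}
Fix $t_0>0$. The function $S := M^{-1}$ is locally Lipschitz and non-decreasing. Since $X$ is a separable Hilbert space, $S$ has a strong derivative $\dot S \ge 0$ almost everywhere. Let $\mathcal{T}$ be the space of all $\xi \in C^1([0,t_0],X)$ with values in $D(\mathcal{A}_0)$ for which $\mathcal{A}_0\xi$, $\mathcal{B}_0\xi$ and $\mathcal{C}_0\xi$ are square integrable. Define
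\[
\mathcal{L}\xi := \big(S(0)\xi(0),\ (S\xi)'-\mathcal{A}_0\xi,\ \mathcal{B}_0\xi\big) \in \mathcal{E} := X\times L^2(0,t_0;X)\times L^2(0,t_0;U).
\]

The first step is an a priori estimate. If $\mathcal{L}\xi=(\bx_0,g,u)$ and $(\bx,y) := (S\xi,\mathcal{C}_0\xi)$, then (F1) gives
\[
\frac{\d}{\d t}\scprd{S\xi,\xi} = 2\scprd{(S\xi)',\xi}-\langle\dot S\xi,\xi\rangle \le 2u^\top y-2\varsigma|y|^2+2\scprd{g,\xi}.
\]
By Gr\"onwall's lemma, for $t \le t_0$,
\begin{equation} \label{eq:apriori}
\norm{\bx(t)}_X^2+\norm{y}_{L^2(0,t)}^2 \le C\big(\norm{\bx_0}_X^2+\norm{g}_{L^2(0,t)}^2+\norm{u}_{L^2(0,t)}^2\big),
\end{equation}
where $C$ depends only on $t_0,\varsigma,\ul{m},\ol{m}$.
\smallskip

The second step shows that $\mathcal{L}\mathcal{T}$ is dense in $\mathcal{E}$. Let $(\phi_0,\phi,\upsilon)$ be orthogonal to it, and extend $\phi$ by zero beyond $t_0$. Write $\phi_\nu(t) := \int\nu^{-1}j((s-t)/\nu)\phi(s)\d s$. Testing with $\xi(s)=\nu^{-1}j((s-t)/\nu)\,\xi_0$ for all $\xi_0 \in D(A_0)$ shows that $\phi_\nu(t) \in D(A_0^*)$ and
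\[
A_0^*\phi_\nu = -S\phi_\nu'+r_\nu, \qquad r_\nu := S\phi_\nu'-\big((S\phi)_\nu\big)'+(\dot S\phi)_\nu .
\]
Because $S$ is Lipschitz, the maps $\phi \mapsto r_\nu$ are bounded on $L^2(0,t_0;X)$, uniformly for $\nu \le 1$. They tend to zero on smooth compactly supported functions as $\nu \searrow 0$. Hence $r_\nu \to 0$ in $L^2(0,t_0;X)$.

As $A_0^*$ is dissipative and $\dot S \ge 0$, we have $\frac{\d}{\d t}\scprd{S\phi_\nu,\phi_\nu} \ge 2\scprd{r_\nu,\phi_\nu}$. Together with $\phi_\nu(t_0)=0$, this gives
\[
\scprd{S(t)\phi_\nu(t),\phi_\nu(t)} \le 2\norm{r_\nu}_{L^2(0,t_0)}\norm{\phi_\nu}_{L^2(0,t_0)} \longrightarrow 0 .
\]
So $\phi=0$. Testing with constant functions in $D(A_0)$ now gives $\phi_0=0$. Finally $\upsilon=0$, because $\mathcal{B}_0$ is onto.
\smallskip

The third step treats the linear problem. By the first two steps, the map $\mathcal{L}\xi \mapsto (S\xi,\mathcal{C}_0\xi)$ extends to a bounded operator
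\[
\Sigma:\mathcal{E} \to C([0,t_0],X)\times L^2(0,t_0;U)
\]
that satisfies~\eqref{eq:apriori}. Define $M_n,S_n,\mathcal{L}_n,\Sigma_n$ in the same way for $\cH_n$. They satisfy~\eqref{eq:apriori} with the same constant. We have $S_n \to S$ uniformly, and $\dot S_n=-S_n\dot M_nS_n \to \dot S$ strongly almost everywhere, with a uniform bound. Thus $\mathcal{L}_n\xi \to \mathcal{L}\xi$ for $\xi \in \mathcal{T}$, and
\[
\Sigma_n\mathcal{L}\xi = (S_n\xi,\mathcal{C}_0\xi)+o(1) \longrightarrow \Sigma\mathcal{L}\xi .
\]
By density, $\Sigma_n \to \Sigma$ strongly.
\smallskip

The last step includes the nonlinearity. A classical solution for $\cH_n$, multiplied by $M_n$, belongs to $\mathcal{T}$. Passing to generalized solutions, we obtain
\[
(\bx_n,y_n)=\Sigma_n\big(\bx_0,f(\cdot,\bx_n),u\big).
\]
By~\eqref{eq:ugs}, all $\bx_n(t)$ with $t \le t_0$ lie in one closed ball. Compose $f$ with the metric projection onto this ball, and call the result $\hat f$. It is globally Lipschitz on $[0,t_0]\times X$. By~\eqref{eq:apriori} and Picard iteration, the equation $(\bx,y)=\Sigma(\bx_0,\hat f(\cdot,\bx),u)$ has a unique solution. Moreover,
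\[
(\bx_n,y_n)-(\bx,y) = \Sigma_n\big(0,\hat f(\cdot,\bx_n)-\hat f(\cdot,\bx),0\big) + (\Sigma_n-\Sigma)\big(\bx_0,\hat f(\cdot,\bx),u\big).
\]
The last term tends to zero. So~\eqref{eq:apriori} and Gr\"onwall's lemma give $(\bx_n,y_n) \to (\bx,y)$.

The estimate~\eqref{eq:ugs} and the distributional equation pass to the limit, and $(\bx,y)=\Sigma(\bx_0,f(\cdot,\bx),u)$. Applying~\eqref{eq:apriori} and Gr\"onwall's lemma to the difference of two solutions of this equation gives uniqueness and, with~\eqref{eq:ugs}, continuous dependence. The equation does not involve $j$. Under the assumptions of (F2), it is also satisfied by the generalized solution and output for $\cH$.
\end{proof}

\section{Some applications} \label{sect:appl}

\subsection{Controlled strings}

The two theorems together identify the threshold.

\begin{cor}
For a modulus of continuity $\omega$, the following are equivalent.
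\begin{itemize}
\item[(i)] $\omega$ is Lipschitz.
\item[(ii)] For every string~\eqref{eq:string} that satisfies Condition~\ref{cond:H} and $\norm{\cH(t)-\cH(s)}_{L^\infty} \le \omega(|t-s|)$ for all $s,t \ge 0$, every initial state in $L^2$ has a continuous solution on $\R^+_0$.
\end{itemize}
\end{cor}

\begin{proof}
If (i) holds, apply Theorem~\ref{thm:lip} with any controller and input. If (i) fails, the string of Theorem~\ref{thm:main} violates (ii). It satisfies the required bound because $\rho \ge 1$.
\end{proof}

The next corollary shows that smoothing the coefficients cannot repair the example, and that the output is affected too.

\begin{cor} \label{cor:approx}
Let $\cH$, $x_0$ and $t_*$ be as constructed in Theorem~\ref{thm:main}. Fix any controller~\eqref{eq:controller}, any initial controller state and any input $u \in L^2_{\mathrm{loc}}(\R^+_0)$. Let $\cH_n$ be string coefficients that satisfy the assumptions of \emph{(F2)} and converge uniformly to $\cH$. Let $(\bx_n,y_n)$ be the generalized solutions and outputs with initial string state $x_0$.
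\begin{itemize}
\item[(i)] No subsequence of $(\bx_n)$ converges in $C([0,t_*],X)$.
\item[(ii)] For a suitable choice of $C^\infty$ coefficients $\cH_n$, no subsequence of $(y_n)$ converges in $L^2_{\mathrm{loc}}(\R^+_0)$.
\end{itemize}
\end{cor}

\begin{proof}
A limit in (i) would give a continuous solution on $[0,t_*]$ with initial state $x_0$. This contradicts Theorem~\ref{thm:main}(iii).

For (ii) we use the notation from the proof of that theorem. Keep only the first $n-1$ summands of the medium, and apply the same time change. The resulting $\cH_n$ are smooth and monotone, and they converge uniformly to $\cH$. They agree with $\cH$ up to time $t_n$, and afterwards their medium is $(\kappa,0)$. For large $n$, Lemma~\ref{lm:cone} shows that the string state at time $t_n$ agrees with $x(t_n)$ on $(\zeta_n-\delta_n,\zeta_n+\delta_n)$.

After time $t_n$, the right-moving component of this piece is transported unchanged. It reaches $b$ during the interval
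\[
J_n := \{t: |b-\Theta(t)+s_n-\zeta_n|<\delta_n\}.
\]
For $t \ge t_n$, the quantity $y_n-\ul{u}_n$ is $\sqrt2\,\kappa$ times the right-moving component at $b$. By~\eqref{eq:controller}, therefore,
\[
(1+S_c)y_n(t)-u(t)+B_c^\top K_cv_{2,n}(t) = \sqrt2\,\kappa(t)\,z_+\big(s_n,b-\Theta(t)+s_n\big)
\]
for almost all $t \in J_n$. Here the transport formula holds for classical solutions and passes to generalized ones by taking limits.

By~\eqref{eq:track}, the norm of the right-hand side in $L^2(J_n)$ is bounded away from zero. The functions $v_{2,n}$ are locally uniformly bounded by~\eqref{eq:ugs}. The intervals $J_n$ stay in a bounded set, and their lengths tend to zero. Hence $\liminf_n\norm{y_n}_{L^2(J_n)}>0$, which excludes a convergent subsequence.
\end{proof}

For the sequence in (ii), the string states are locally bounded in $L^2$ and locally equi-Lipschitz in $H^{-1}$. A subsequence thus converges to a weakly continuous distributional solution on $\R^+_0$. So passivity still yields a weak solution, but not one that is continuous in the energy norm.
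\smallskip

Even local existence of continuous solutions can fail.

\begin{cor}
For every non-Lipschitz modulus of continuity $\omega$, there are monotone coefficients with $\norm{\rho}_\omega,\norm{T}_\omega<\infty$ such that a residual set of initial states has no continuous solution of~\eqref{eq:string} on any interval $[0,t_1]$ with $t_1>0$.
\end{cor}

\begin{proof}
For small $\eps$, choose disjoint closed intervals of radii $6\cdot2^{-i}\eps$, $i \ge 1$, in $(a,b)$. At the centre of the $i$th interval, carry out the first step of the proof of Theorem~\ref{thm:main} with $2^{-i}\eps$ in place of $\eps$. Add up all these perturbations of $(1,0)$, and apply Lemma~\ref{lm:time} once, with parameter $\eps$. The remaining steps of that proof apply on each interval separately, with concentration times $t_*^i \le 5\cdot2^{-i}\eps$. So the initial states with a continuous solution on $[0,t_*^i]$ lie in a proper closed subspace. The union of these subspaces is meagre, and $t_*^i \to 0$.
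\end{proof}

\subsection{Timoshenko beams}

\begin{ex}
The Timoshenko beam of~\cite[Example~5.5]{Sc} has the form~\eqref{eq:phs} with $N=1$, $\cH=\operatorname{diag}(K,1/\rho,EI,1/I_r)$ and
\[
P_1 = \begin{pmatrix} 0&1&0&0\\1&0&0&0\\0&0&0&1\\0&0&1&0 \end{pmatrix}, \qquad
P_0 = \begin{pmatrix} 0&0&0&-1\\0&0&0&0\\0&0&0&0\\1&0&0&0 \end{pmatrix}.
\]
Take $\rho$, $T$ and the solution $x=(x_1,x_2)$ from the proof of Theorem~\ref{thm:main}, with $\eta<1/2$. Put $K:=T$ and $EI:=I_r:=1$. These coefficients have the monotonicity required in~\cite{Sc}.

The function $\hat x := (x_2,x_1,0,0)$ solves the beam equation without the term $P_0\cH\hat x$. This term has norm at most $1$, because $\cH \le I$ and the energy of $x$ on the line does not increase. Let $\check x$ be any continuous solution of the beam equation on $[0,t_*)$ with $\check x(0)=\hat x(0)$. Lemma~\ref{lm:cone}, applied to $\check x-\hat x$ with $g=P_0\cH\hat x$, gives
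\[
e_{t_*}[\check x](t) \ge \sqrt{1-\eta}-t_* \ge 1-2\eta \qquad (0 \le t<t_*).
\]
So the beam concentrates its energy too, and the smooth state $\hat x(0)$ has no continuous solution on $[0,t_*]$. Theorem~\ref{thm:lip} covers the beam as well. Hence its threshold is also Lipschitz continuity.~$\blacktriangleleft$
\end{ex}

\end{document}
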